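\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\overline{\R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\qri}{qri}

\title{Strong duality via the quasi-relative interior: a short proof and its
relation to the earlier arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Regularity conditions involving the
quasi-relative interior yield strong duality in situations where the usual
interiors are empty. We give a short proof of the general theorem of this
kind, due to Bo\c{t} and Csetnek. Its hypotheses imply that a certain closed
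convex cone is not a linear subspace, but becomes one when the vector $(0,-1)$
is added to its generators. So this vector lies outside the cone, and the
functional separating the two provides a dual optimal solution. The proof needs
no lemma on the quasi-relative interior, no normal cones and no case
distinction for the multiplier of the objective function. The corresponding
theorems for Fenchel and Lagrange duality are recovered at the end.

\section{Introduction}

The classical sufficient conditions for strong duality ask the origin to lie
in the interior, the core or the strong quasi-relative interior of the set of
feasible perturbations. In infinite dimensions all three are often empty. The
\emph{quasi-relative interior} of Borwein and Lewis \cite{BL} is better suited
to such problems, and regularity conditions based on it were given in
\cite{BCM,BCW}. Bo\c{t} and Csetnek unified them in a theorem for an arbitrary
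perturbation function, \cite[Theorem 10]{BC}, which is the main result of
their paper.

Their proof takes some hyperplane supporting the projected epigraph and then
shows that it is correctly oriented and not vertical. It rests on a separation
theorem and a calculus rule for the quasi-relative interior, both from
\cite{BCW}. One can shorten it by using the description of the quasi-relative
interior through \emph{proper separation} (see \cite[Proposition 2.16]{BL},
\cite[relation (8)]{Z1} and \cite[Proposition 2.8]{CMNS}), but the examination
of the hyperplane remains. The aim of this paper is to remove it. We show that
the hypotheses, read directly from their definitions, place the point $(0,-1)$
outside a closed convex cone. A hyperplane separating this particular point
from the cone needs no further examination.

The role of the point $(0,-1)$ is well known. Its exclusion from the cone is a
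geometric form of the stability criterion of Rockafellar \cite{R67}. It also
underlies \emph{Assumption S} of Daniele, Giuffr\`e, Idone and Maugeri
\cite{DGIM}, shown in \cite{BCM} to be equivalent to strong duality. The
closest earlier works are those of Flores-Baz\'an and Mastroeni \cite{FM}, who
characterize Lagrange strong duality by a conic condition of this type, and of
Z\u{a}linescu \cite{Z2}, who re-examines and sharpens the duality results based
on the quasi-relative interior. We claim novelty neither for this criterion nor
for the slightly weaker hypothesis under which we work. What we offer is the
passage from the hypotheses of \cite{BC} to the criterion by the single
identity \eqref{key} below. The full texts of \cite{FM,Z2} were not available
to us for a line-by-line comparison, so we cannot exclude that this shortcut
occurs there in some form.

Section 2 fixes the notation and states the only result that we use without
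proof, namely the separation of a point from a closed convex cone. Section 3
contains the interiority notions. In section 4 we prove the theorem, compare
the proof with the earlier arguments and show that the use of separation cannot
be avoided. Sections 5 and 6 treat Fenchel and Lagrange duality.

\section{Preliminaries}

All spaces are real separated locally convex spaces. The topological dual of
$X$ is $X^*$, the pairing is $\langle\cdot,\cdot\rangle$, and $\pr_Y$ is the
projection of a product onto its factor $Y$. For a nonempty set $A$ we write
$\co(A)$ for its \emph{convex hull}, $\cl(A)$ for its \emph{closure} and
$\cone(A)=\bigcup_{t\geq0}tA$ for its \emph{conic hull}. When $0\in A$, the
union may be taken over $t>0$. When $A$ is convex, $\cl(\cone(A))$ is a closed
convex cone; in particular it is stable under addition.

Let $\B=\R\cup\{\pm\infty\}$. A function $f:X\to\B$ has \emph{domain}
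$\dom f=\{x:f(x)<+\infty\}$, \emph{epigraph}
$\epi f=\{(x,r)\in X\times\R:f(x)\leq r\}$ and \emph{conjugate}
$f^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\}$. It is \emph{proper} if
its domain is nonempty and it never takes the value $-\infty$. The
\emph{indicator function} $\delta_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

We use the Hahn--Banach theorem in the following textbook form.

\begin{theorem}\label{sep} (cf. \cite[Theorem 3.4(b)]{Ru}) Let $K$ be a
nonempty closed convex cone in a space $Z$ and let $e\in Z\setminus K$. Then
there is $\ell\in Z^*$ with $\ell\leq0$ on $K$ and $\ell(e)=1$.
\end{theorem}

The cited result gives $\ell\in Z^*$ with $\sup\ell(K)<\ell(e)$. A finite
supremum of a linear functional over a cone is $0$, so a positive multiple of
$\ell$ is as stated.

\section{Generalized interiority notions}

For a nonempty convex set $A\subseteq X$ we consider:
\begin{enumerate}
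\item[$\bullet$] $\qri(A)=\{a\in A:\cl(\cone(A-a))\mbox{ is a linear subspace
of }X\}$, its \emph{quasi-relative interior} (cf. \cite{BL});
\item[$\bullet$] $\qi(A)=\{a\in A:\cl(\cone(A-a))=X\}$, its \emph{quasi
interior}.
\end{enumerate}
Plainly $\qi(A)\subseteq\qri(A)$. The main theorem requires nothing beyond
these definitions. The next lemma serves only for the supplementary conditions
in sections 5 and 6.

\begin{lemma}\label{qi} (cf. \cite[Lemma 6(ii)]{BC}, \cite{Z1}) If
$A\subseteq X$ is convex, $a\in\qri(A)$ and $0\in\qi(A-A)$, then $a\in\qi(A)$.
\end{lemma}

\noindent\textbf{Proof.} The closed linear subspace $\cl(\cone(A-a))$ contains
$(A-a)-(A-a)=A-A$, hence also $\cl(\cone(A-A))=X$.\hfill$\Box$

\section{The general strong duality result}

A proper \emph{perturbation function} $\Phi:X\times Y\to\B$ determines the
primal and dual problems
$$(P_\Phi)\quad\inf_{x\in X}\Phi(x,0)\qquad\mbox{and}\qquad
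(D_\Phi)\quad\sup_{y^*\in Y^*}\{-\Phi^*(0,y^*)\}.$$
Since $-\Phi^*(0,y^*)\leq\Phi(x,0)$ for all $x$ and $y^*$, their optimal values
satisfy $v(D_\Phi)\leq v(P_\Phi)$ (\emph{weak duality}). Assume that
$v:=v(P_\Phi)$ is real and that $\pr_{Y\times\R}(\epi\Phi)$ is convex, and put
$$E=\pr_{Y\times\R}\big(\epi(\Phi-v)\big)
=\{(y,r)\in Y\times\R:\Phi(x,y)-v\leq r\mbox{ for some }x\in X\},$$
$$W=\pr_Y(\dom\Phi)=\pr_Y(E),\qquad U=\co\big(E\cup\{(0,0)\}\big).$$
These three sets are convex, and $0\in W$ because $v<+\infty$. The regularity
conditions of \cite{BC} are
\begin{center}
\begin{tabular}{r|l}
$(RC_6^\Phi)$ \ & \ $0\in\qi(W)$ and $(0,0)\notin\qri(U)$
\end{tabular}
\end{center}
and
\begin{center}
\begin{tabular}{r|l}
$(RC_7^\Phi)$ \ & \ $0\in\qi(W-W)$, $0\in\qri(W)$ and $(0,0)\notin\qri(U)$.
\end{tabular}
\end{center}
We use only what they have in common, namely
\begin{center}
\begin{tabular}{r|l}
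$(RC^\Phi)$ \ & \ $0\in\qri(W)$ and $(0,0)\notin\qri(U)$.
\end{tabular}
\end{center}

\begin{theorem}\label{main} (cf. \cite[Theorem 10]{BC}) Let
$\Phi:X\times Y\to\B$ be proper, with $v(P_\Phi)\in\R$ and
$\pr_{Y\times\R}(\epi\Phi)$ convex. If $(RC_6^\Phi)$, $(RC_7^\Phi)$ or merely
$(RC^\Phi)$ holds, then $v(P_\Phi)=v(D_\Phi)$ and the supremum in $(D_\Phi)$ is
attained.
\end{theorem}

\noindent\textbf{Proof.} Let $K=\cl(\cone(U))$ and $e=(0,-1)$. The set $E$
consists of one upward half-line over each point of $W$, so
\begin{equation}\label{key}
E+\R_+e=W\times\R.
\end{equation}
If $e\in K$, then \eqref{key} gives $U\subseteq W\times\R\subseteq K$, and
taking closed conic hulls we get $K=\cl(\cone(W))\times\R$. This is impossible,
since $(RC^\Phi)$ says that $\cl(\cone(W))$ is a linear subspace and $K$ is not.

Thus $e\notin K$, and Theorem \ref{sep} yields a continuous linear functional
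that is nonpositive on $K$ and equals $1$ at $e$. It therefore has the form
$(y,r)\mapsto\langle y^*,y\rangle-r$ with $y^*\in Y^*$. Evaluating it at the
points $(y,\Phi(x,y)-v)\in E$ gives
$$\langle y^*,y\rangle-\Phi(x,y)\leq-v\quad\forall(x,y)\in\dom\Phi.$$
Hence $v\leq-\Phi^*(0,y^*)\leq v(D_\Phi)\leq v$.\hfill$\Box$

\begin{remark}\rm (a) The proof in \cite{BC} has the following steps:
\begin{enumerate}
\item[(i)] $(RC_7^\Phi)$ is reduced to $(RC_6^\Phi)$ by means of
\cite[Lemma 2.6]{BCW};
\item[(ii)] the separation theorem for the quasi-relative interior,
\cite[Theorem 2.7]{BCW}, gives a nonzero $(y^*,r^*)$ that is nonpositive on $U$;
\item[(iii)] the case $r^*>0$ is excluded by a passage to the limit;
\item[(iv)] the case $r^*=0$ is excluded by extending the inequality
$y^*\leq0$ from $W$ to $\cl(\cone(W))$;
\item[(v)] the functional is rescaled and the dual solution is read off.
\end{enumerate}
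Proper separation makes (i) unnecessary. One chooses $p\in K$ with
$-p\notin K$ and separates $-p$ from $K$, which gives a functional as in (ii)
that does not vanish identically on $U$. Steps (iii)--(v) are still needed,
because nothing is known about $p$. In the proof above, identity \eqref{key}
names the point to be separated. Steps (i)--(iv) are replaced by one chain of
inclusions and one direct use of Theorem \ref{sep}.

(b) The cylinder $\cl(\cone(W))\times\R$ in the proof is the conic counterpart
of a classical fact: an improper lower semicontinuous convex function has no
finite values (cf. \cite[Corollary 7.2.1]{R70}).
\end{remark}

\begin{remark}\rm (a) Condition $(RC^\Phi)$ is strictly weaker than the other
two. For $\Phi=\delta_{X\times\{0\}}$ and $Y\neq\{0\}$ we have $W=\{0\}$ and
$U=\{0\}\times\R_+$, so $(RC^\Phi)$ holds while $(RC_6^\Phi)$ and $(RC_7^\Phi)$
fail.

(b) The requirement $(0,0)\notin\qri(U)$ is necessary for the conclusion
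(compare \cite[Proposition 11]{BC}). Indeed, if $-\Phi^*(0,y^*)=v$, then
$(y,r)\mapsto\langle y^*,y\rangle-r$ is nonpositive on $E$, hence on $K$. Thus
$e\notin K$, whereas $-e\in E\subseteq K$.
\end{remark}

\begin{remark}\rm The one result that we have quoted is needed in some form by
every proof. As is familiar for duality theorems, Theorem \ref{main} implies
it in turn, already in the case $(RC_6^\Phi)$.

To see this, let $Z$, $K$ and $e$ be as in Theorem \ref{sep}. As $K$ is closed,
there is a continuous seminorm $q$ with $q(k-e)\geq1$ for all $k\in K$. By
homogeneity, $t+q(k+te)\geq0$ for all $k\in K$ and $t\in\R$. Take
$X=Z\times\R$, $Y=Z$ and the proper convex function
$$\Phi((k,t),y)=t+q(y-k-te)+\delta_K(k).$$
The triangle inequality gives $\Phi((k,t),y)\geq-q(y)$, and $\Phi$ vanishes at
the origin. So $v=0$, $W=Z$, $U=E$ and
$\cl(\cone(U))\subseteq\{(y,r):r\geq-q(y)\}$. Consequently $\cl(\cone(U))$
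contains $(0,1)$ but not $(0,-1)$, and $(RC_6^\Phi)$ holds. A dual optimal
solution $y^*$ satisfies $\Phi^*(0,y^*)=0$, whence
$\langle y^*,k+te\rangle\leq t$ for all $k\in K$ and $t\in\R$. This means that
$y^*\leq0$ on $K$ and $\langle y^*,e\rangle=1$.
\end{remark}

\section{Fenchel duality}

For proper functions $f,g:X\to\B$ consider the problems
$$(P_F)\quad\inf_{x\in X}\{f(x)+g(x)\}\qquad\mbox{and}\qquad
(D_F)\quad\sup_{y^*\in X^*}\{-f^*(-y^*)-g^*(y^*)\},$$
and assume $v(P_F)\in\R$. The proper function $\Phi_F(x,y)=f(x)+g(x-y)$ has
$(P_F)$ as its primal problem and satisfies
$\Phi_F^*(0,-y^*)=f^*(-y^*)+g^*(y^*)$. The sets of section 4 become
$W_F=\dom f-\dom g$,
$$E_F=\{(x-u,f(x)+g(u)-v(P_F)+\varepsilon):x\in\dom f,\ u\in\dom g,\
\varepsilon\geq0\}$$
and $U_F=\co(E_F\cup\{(0,0)\})$. Each of the conditions $(RC_6^F)$ and
$(RC_7^F)$ of \cite{BC} implies
\begin{center}
\begin{tabular}{r|l}
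$(RC^F)$ \ & \ $0\in\qri(W_F)$ and $(0,0)\notin\qri(U_F)$.
\end{tabular}
\end{center}
The remaining condition of this type in \cite{BC} is
\begin{center}
\begin{tabular}{r|l}
$(RC^F_{6'})$ \ & \ $\dom f\cap\qri(\dom g)\neq\emptyset$,
$0\in\qi(\dom g-\dom g)$\\
& \ and $(0,0)\notin\qri(U_F)$.
\end{tabular}
\end{center}

\begin{theorem} (cf. \cite{BC,BCW}) Let $f,g:X\to\B$ be proper, with
$v(P_F)\in\R$ and $E_F$ convex. Assume that $(RC^F)$ holds, or that $f$ and $g$
are convex and $(RC^F_{6'})$ holds. Then $v(P_F)=v(D_F)$ and the supremum in
$(D_F)$ is attained.
\end{theorem}

\noindent\textbf{Proof.} In the second case take $a\in\dom f\cap\qri(\dom g)$.
Lemma \ref{qi} gives $a\in\qi(\dom g)$, and $a-\dom g\subseteq W_F$, so
$0\in\qi(W_F)$. Thus $(RC^F)$ holds in both cases, and Theorem \ref{main}
applies to $\Phi_F$.\hfill$\Box$

\section{Lagrange duality}

Let $S\subseteq X$ be nonempty and let $C\subseteq Z$ be a nonempty convex
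cone, with dual cone $C^*=\{z^*\in Z^*:z^*\geq0\mbox{ on }C\}$. Let $f:X\to\B$
be proper and let $g:X\to Z\cup\{\infty_C\}$, where $\dom g=g^{-1}(Z)$ and
$\langle z^*,\infty_C\rangle=+\infty$ for $z^*\in C^*$. Consider the problems
$$(P_L)\quad\inf_{x\in S,\ g(x)\in-C}f(x)\qquad\mbox{and}\qquad
(D_L)\quad\sup_{z^*\in C^*}\inf_{x\in S}\{f(x)+\langle z^*,g(x)\rangle\},$$
and assume $v(P_L)\in\R$. Define $\Phi_L(x,z)=f(x)$ if $x\in S$ and
$g(x)\in z-C$, and $\Phi_L(x,z)=+\infty$ otherwise. This function is proper and
has $(P_L)$ as its primal problem. With $S_0=\dom f\cap S\cap\dom g$ we have
$$-\Phi_L^*(0,-z^*)=\inf_{x\in S_0,\ c\in C}\{f(x)+\langle z^*,g(x)+c\rangle\},$$
which is the objective function of $(D_L)$ for $z^*\in C^*$ and is $-\infty$
otherwise. The sets of section 4 become $W_L=g(S_0)+C$,
$$E_L=\{(g(x)+c,f(x)-v(P_L)+\varepsilon):x\in S_0,\ c\in C,\ \varepsilon\geq0\}$$
and $U_L=\co(E_L\cup\{(0,0)\})$. Convexity of $E_L$ is the assumption, made in
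\cite{BC}, that $(f,g)$ is \emph{convexlike} on $S_0$ with respect to
$\R_+\times C$. Each of the conditions $(RC_6^L)$ and $(RC_7^L)$ of \cite{BC}
implies
\begin{center}
\begin{tabular}{r|l}
$(RC^L)$ \ & \ $0\in\qri(W_L)$ and $(0,0)\notin\qri(U_L)$.
\end{tabular}
\end{center}
The remaining one is the Slater-type condition
\begin{center}
\begin{tabular}{r|l}
$(RC^L_{6'})$ \ & \ $g(x')\in-\qri(C)$ for some $x'\in\dom f\cap S$,
$\cl(C-C)=Z$\\
& \ and $(0,0)\notin\qri(U_L)$.
\end{tabular}
\end{center}

\begin{theorem} (cf. \cite{BC,BCW}) Let $S$, $C$, $f$ and $g$ be as above, with
$v(P_L)\in\R$ and $E_L$ convex. If $(RC^L)$ or $(RC^L_{6'})$ holds, then
$v(P_L)=v(D_L)$ and the supremum in $(D_L)$ is attained.
\end{theorem}

\noindent\textbf{Proof.} Under $(RC^L_{6'})$, Lemma \ref{qi} gives
$-g(x')\in\qi(C)$, and $g(x')+C\subseteq W_L$, so $0\in\qi(W_L)$. Thus $(RC^L)$
holds in both cases, and Theorem \ref{main} applies to $\Phi_L$.\hfill$\Box$

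\end{document}
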